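\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Estimating Deviation Regret without Exploration Assumptions:\\
An Exact Criterion and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deviation regret evaluates a continual learning agent by asking how much better a modified behaviour would have done from the histories the agent actually reached. It is known to be consistently estimable from one stream of experience when every action always has probability at least $c>0$. In this paper, we remove that assumption and determine what replaces it. We give a tuning-free estimator, for finite and infinite horizons, whose error is bounded at all times by an observable statistic that we call the \emph{resolution}, up to an iterated logarithm. The bound holds for every environment, agent and deviation. We then prove two converses. First, for any agent and deviation, an estimator that is consistent uniformly over environments exists if and only if the resolution vanishes uniformly. Second, for any fixed dynamics, agent and deviation, the resolution gives the minimax rate over reward signals, down to the on-policy rate $T^{-1/2}$ and with no logarithmic loss in $T$. Finally, under the original assumption, we find the minimax error up to an absolute constant for all $T$, $c$, discounts and horizons, and we identify exactly how fast $c$ may decay.
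\end{abstract}

\section{Introduction}

``Would I have done better by acting differently?'' An agent that lives through one stream of experience cannot answer this by starting over. \citet{elelimy} make the question precise through \emph{deviation regret}, which extends the hindsight rationality of \citet{morrill} to worlds without resets. Their main result says that the question can be answered from data. If the agent gives every action probability at least $c>0$ at every step, then importance sampling estimates the $H$-step deviation regret consistently in every environment. A variant does the same for the infinite discounted horizon.

That result asks nothing of the environment, but it asks a good deal of the agent. Agents anneal their exploration, commit to actions, and explore only when they are surprised. For which of them is deviation regret a measurable quantity? How accurately can it be measured? Can the agent tell from its own experience whether to trust the measurement?

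In the first part of this paper, we construct an estimator that reports its own accuracy and needs no assumption on the agent. The obstacle is that the returns being estimated overlap in time, and their importance weights may be arbitrarily heavy-tailed. We handle both by shrinking the total weight that each reward receives from all the returns containing it, and by carrying the unfinished parts of those returns inside a supermartingale.

In the second part, we show that the reported accuracy is a property of the problem. When it is poor, every estimator fails. This turns a sufficient condition for consistency into a necessary and sufficient one, and it yields optimal rates.

\section{Three Limits of the Existing Guarantee}

We describe three ways in which Theorems 1 and 2 of \citet{elelimy} can be strengthened, along with the closest earlier work on each.

\textbf{Limit One: Uniform Exploration.}
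The existing theorems need a floor $c$, and the infinite-horizon estimator needs to know it. For one-step returns, more is known. \citet{waudby} give confidence sequences for the running average value of a policy in a contextual bandit, with adaptive logging and unbounded weights. For lagged effects along a single path, \citet{bojinov} analyse importance weighting at a fixed lag under randomised treatments.

\textit{The Alternative: An Observable Criterion.}
Theorem~\ref{thm:upper} gives a confidence sequence for any horizon and any agent, including a deterministic one. Theorem~\ref{thm:iff} shows that the statistic governing its width decides whether uniformly consistent estimation is possible.

\textbf{Limit Two: One Bound for All Agents.}
A bound in terms of $c$ treats every agent as the least informative one with that floor. For independent bandit data, \citet{wang} and \citet{ma} instead fix the behaviour and target policies and find the minimax error over rewards. \citet{ma} do so for multi-armed bandits at every sample size.

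\textit{The Alternative: The Optimal Rate for Each Agent.}
Theorem~\ref{thm:instance} is a result of this kind for overlapping multi-step returns, with arbitrary history-dependent dynamics and behaviour. For the infinite horizon, its multiplicative constant does not depend on the discount.

\textbf{Limit Three: No Matching Rate.}
For a finite horizon, the appendix of \citet{elelimy} states an error bound of order $Hc^{-H}/\sqrt T$, with no lower bound. Related problems suggest that the infinite horizon should show a phase transition. \citet{kallus} find one in the efficiency bound for non-Markov discounted evaluation. Under mixing assumptions, \citet{hu} and \citet{mehrabi} find polynomial minimax rates for long-run average reward.

\textit{The Alternative: The Minimax Error for All Parameters.}
Theorem~\ref{thm:rate} determines the minimax error for deviation regret up to an absolute constant. For undiscounted $H$-step returns and $T\ge c^{-H}$, it has order $c^{-H/2}/\sqrt T$. For the infinite horizon, it changes form at $\gamma^2=c$.

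\section{History Processes as a Setting for Estimation}

We use the formalism of \citet{elelimy}. The action set $\mathcal A$ and observation set $\mathcal O$ are finite, and a history is a sequence $h_t=(a_1,o_1,\dots,a_t,o_t)$. The reward is $R_t=R(a_t,o_t)$, rescaled to lie in $[0,1]$.

\begin{definition}
An \emph{environment} $e$ assigns a distribution on $\mathcal O$ to each history and action. A \emph{behaviour} assigns a distribution on $\mathcal A$ to each history.
\end{definition}

We write $\lambda$ for the agent's behaviour, and $\mu$ for the behaviour that results when a deviation is applied to the agent's policy at every step. Our results allow any pair $(\lambda,\mu)$, so we simply call $\mu$ the deviation. The operator $\E^\nu[\,\cdot\mid h]$ refers to following behaviour $\nu$ from history $h$. Without a superscript, $\PP$ and $\E$ refer to the agent.

Fix a discount $\gamma\in(0,1]$ and a horizon $H\in\{1,2,\dots,\infty\}$, with $\gamma<1$ if $H=\infty$. (The case $\gamma=0$ is the same as $H=1$.) For $k\ge0$, let
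\[
d_k=\gamma^k\one\{k<H\},\qquad D_k=\sum_{j\ge k}d_j,\qquad D=D_0 .
\]
A \emph{signal} $r$ is a function from histories to $[0,1]$, and we write $r_i=r(h_i)$. Its value under $\nu$ is
\[
V^\nu_t(r)=\E^\nu\Big[\sum_{k\ge0}d_k r_{t+k}\Bigm| h_{t-1}\Big].
\]

\begin{definition}
Let $\theta^\nu_T=\sum_{t=1}^T V_t^\nu(R)$. The \emph{deviation regret} is $\rho_T=(\theta_T^\mu-\theta_T^\lambda)/T$.
\end{definition}

\textbf{Remarks.}
The target $\rho_T$ is random, since it depends on the histories the agent visits. An estimator is any function of $h_T$, possibly randomised, and it may depend on $\lambda$ and $\mu$. Lower bounds require that rewards can vary. We call the rewards \emph{unrestricted} if each action $a$ has observations $o^0(a)$ and $o^1(a)$ with rewards $0$ and $1$.

\section{Resolution as a Measure of Difficulty}

\subsection{Rewards as Shared Evidence}

Fix $\nu\in\{\mu,\lambda\}$. The reward at step $i$ is evidence about every return that started at some $t\le i$. Define
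\begin{equation}\label{eq:traces}
W_{t,i}=\frac{\prod_{j=t}^i\nu(a_j\mid h_{j-1})}{\prod_{j=t}^i\lambda(a_j\mid h_{j-1})},\qquad
Z_i=\sum_{t=1}^i d_{i-t}W_{t,i},\qquad
S_i=\sum_{t=1}^i D_{i-t}W_{t,i}.
\end{equation}
These are finite along the agent's trajectory. Here $Z_i$ is the total weight that per-decision importance sampling \citep{precup} places on $R_i$. The quantity $S_i$ is the most that these weighted returns can still collect from step $i$ on. For $H=\infty$ we have $S_i=DZ_i$, and $Z_i$ is the current importance ratio times the followon trace of \citet{sutton}.

For a level $B>0$, define the shrunken weights and their \emph{deficit} by
\begin{equation}\label{eq:deficit}
K_i(B)=\frac{BZ_i}{B+S_i},\qquad \Delta^\nu_T(B)=TD-\sum_{i=1}^T K_i(B).
\end{equation}
The $T$ returns have total discount weight $TD$, so the deficit is the part that the data do not account for. For $H=1$, the weight is $W/(1+W/B)$. Shrinkage of this type is familiar from implicit exploration \citep{neu,gabbianelli} and related corrections \citep{metelli,sakhi}.

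The deficit is continuous and nonincreasing in $B$, and $0\le K_i(B)\le B$. Hence the equation $\Delta_T^\nu(B)=B$ has a unique solution $\beta_T^\nu$, which lies in $[D/2,TD]$.

\begin{definition}
The \emph{resolution} at time $T$ is $b_T=\max(\beta_T^\mu,\beta_T^\lambda)/T$.
\end{definition}

\begin{algorithm}[ht]
\caption{Estimating the deviation regret and its resolution}\label{alg}
\DontPrintSemicolon
\KwIn{$\gamma$, $H$, and $R_i$, $\lambda(a_i\mid h_{i-1})$, $\mu(a_i\mid h_{i-1})$ for $i\le T$}
\For{$\nu\in\{\mu,\lambda\}$}{
Compute $Z_i$ and $S_i$ for $i\le T$ from Eq.~\ref{eq:traces}\;
Solve the monotone equation $\Delta_T^\nu(B)=B$ for $\beta_T^\nu$\;
$\hat\theta_T^\nu\gets\sum_{i\le T}K_i(\beta_T^\nu)R_i+\beta_T^\nu/2$\;
}
\Return $\hat\rho_T=(\hat\theta_T^\mu-\hat\theta_T^\lambda)/T$ and $b_T=\max(\beta_T^\mu,\beta_T^\lambda)/T$\;
\end{algorithm}

\subsection{Guarantees and Their Converses}

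Our first theorem says that the resolution bounds the error of Algorithm~\ref{alg}. All proofs are in the Appendix.

\begin{theorem}[Estimation without Exploration Assumptions]\label{thm:upper}
For every environment, agent, deviation and $\delta\in(0,1)$, the following hold.
\begin{enumerate}
\item[(a)] For every $T$ and $x>0$,
\[
\PP\Big(b_T\le x\ \text{ and }\ |\hat\rho_T-\rho_T|>x\big(1+2\ln(4/\delta)\big)\Big)\le\delta .
\]
\item[(b)] With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\[
|\hat\rho_T-\rho_T|\le b_T\Big(2+4\ln\frac{4\log_2^2(8T)}{\delta}\Big).
\]
\end{enumerate}
\end{theorem}

In particular, $\hat\rho_T$ is consistent in any environment where $b_T\to0$ in probability. The next theorem is a converse, and it allows the agent to react to rewards in any way. We say that $X_T$ \emph{vanishes uniformly} if $\sup_e\PP_e(|X_T|>\eta)\to0$ for every $\eta>0$.

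\begin{theorem}[The Exact Condition for Uniform Consistency]\label{thm:iff}
Suppose the rewards are unrestricted. For every agent and deviation, the following are equivalent:
\begin{enumerate}
\item[(i)] the error of some estimator of $\rho_T$ vanishes uniformly;
\item[(ii)] the resolution $b_T$ vanishes uniformly;
\item[(iii)] the error of $\hat\rho_T$ vanishes uniformly.
\end{enumerate}
\end{theorem}

We next fix the dynamics as well, and leave only the evaluated reward unknown. A \emph{reward extension} of $(e,\lambda,\mu)$ appends one bit to each observation and uses that bit as the reward in $\rho_T$. The law of the bit may depend on everything before it. The original $e$, $\lambda$ and $\mu$ ignore the bits, so $b_T$ has the same law in every extension.

\begin{theorem}[Optimality for Each Agent and Dynamics]\label{thm:instance}
Fix $(e,\lambda,\mu)$, $T$ and $\alpha\in(0,1]$. Let $L=\ln(12/\alpha)$. Let $\kappa=1$ if $H=\infty$, and $\kappa=D$ otherwise. Suppose that
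\[
\PP(b_T>x)\ge\alpha\qquad\text{for some }\ x\ge14\sqrt{LD^3/(\alpha T)} .
\]
Then for every estimator $\tilde\rho_T$, even one that knows $e$, there is a reward extension in which
\[
\PP\Big(|\tilde\rho_T-\rho_T|\ge\frac{x}{128\sqrt{\kappa L}}\Big)\ge\frac{\alpha}{20}.
\]
\end{theorem}

\begin{corollary}\label{cor:instance}
Fix $(e,\lambda,\mu)$.
\begin{enumerate}
\item[(a)] Some estimator is consistent in every reward extension if and only if $b_T\to0$ in probability.
\item[(b)] Let $\inf_T x_T\sqrt T>0$. Some estimator has error $O_\PP(x_T)$ uniformly over reward extensions if and only if $b_T=O_\PP(x_T)$.
\end{enumerate}
In both cases, $\hat\rho_T$ is such an estimator whenever one exists.
\end{corollary}

\subsection{Agents with an Exploration Floor}

We now return to the assumption of \citet{elelimy}. In this subsection the rewards are unrestricted, $|\mathcal A|\ge2$ and $0<c\le1/|\mathcal A|$. Define
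\[
n=\Big\lfloor\frac{\ln T}{\ln(1/c)}\Big\rfloor,\qquad
\sigma^2=\sum_{m=0}^{n-1}\frac{D_m^2}{c^{m+1}},\qquad
\mathcal E_T=D_n+\frac{\sigma}{\sqrt T}.
\]

\begin{theorem}[The Minimax Error]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] If the agent gives each action probability at least $c$ in the first $T$ steps, then $\E|\hat\rho_T-\rho_T|\le13\,\mathcal E_T$ for every environment and deviation. If it does so at all steps, then $\hat\rho_T-\rho_T\to0$ almost surely.
\item[(b)] There are such an agent and a deviation to a fixed action for which every estimator has expected absolute error at least $\mathcal E_T/192$ in some environment.
\end{enumerate}
\end{theorem}

The estimator attains this error without being told $c$. For $\gamma=1$ and $T\ge c^{-H}$, we have $D_n=0$ and $c^{-H}\le\sigma^2\le12c^{-H}$, so the error has order $(c^HT)^{-1/2}$. For $H=\infty$ and fixed $\gamma$ and $c$, summing the geometric series gives
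\begin{equation}\label{eq:regimes}
\mathcal E_T\asymp
\begin{cases}
T^{-1/2}, & \gamma^2<c,\\
(\ln T/T)^{1/2}, & \gamma^2=c,\\
T^{-\ln(1/\gamma)/\ln(1/c)}, & \gamma^2>c.
\end{cases}
\end{equation}

\begin{corollary}\label{cor:decay}
Let $c_t\in(0,1/|\mathcal A|]$ be nonincreasing, and consider the agents that give each action probability at least $c_t$ at step $t$. Estimation that is consistent uniformly over these agents, all deviations and all environments is possible if and only if
\[
Tc_T^H\to\infty\quad(H<\infty),\qquad\qquad c_T=T^{-o(1)}\quad(H=\infty).
\]
When it is possible, $\hat\rho_T$ achieves it.
\end{corollary}

\section{Discussion}

We consider some objections to these results.

\paragraph{The lower bound hides the reward from the agent.}
This is true of Theorem~\ref{thm:instance}, although the agent may still learn from any reward contained in its original observations. The purpose is to hold the law of the behaviour fixed while the reward varies, as in the bandit lower bounds of \citet{wang} and \citet{ma}. Theorem~\ref{thm:iff} has no such restriction, and in exchange it concerns consistency that is uniform over environments.

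\paragraph{Some deviations are easier than the resolution suggests.}
If $\mu=\lambda$, the regret is zero and needs no estimating. Theorem~\ref{thm:instance} therefore makes no claim below order $D^{3/2}/\sqrt T$, the accuracy to which we estimate the agent's own return. For finite $H$ it also leaves a factor $\sqrt D$, which does not depend on $T$, the agent or the environment. Theorem~\ref{thm:rate} has neither gap.

\paragraph{A vanishing resolution may be an exploration floor in disguise.}
It can hold with no exploration at all. Let $\lambda$ and $\mu$ be deterministic, and suppose they disagree at $N$ of the first $T$ visited histories. The weights then lie in $\{0,1\}$, and $D-Z_i=D_g$, where $g$ is the time since the last disagreement or since the start. By Fact~\ref{fact:discount} below, $\Delta_T^\nu(B)\le(N+1)D^2+TD^3/B$ for both $\nu$. Hence $b_T\le(N+1)D^2/T+\sqrt{D^3/T}$.

\paragraph{Agents are judged against many deviations.}
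For a finite set $\Phi$ of deviations, Theorem~\ref{thm:upper}(b) holds for all of them at once after replacing $\delta$ by $\delta/|\Phi|$. Each deviation keeps its own resolution, so a poorly covered one affects the others only through this logarithm.

\section{Conclusion and Future Work}

We showed that one observable statistic determines whether deviation regret can be estimated, and how well. A single estimator attains the resulting rates and certifies its error as the agent runs. Two questions remain: the optimal rate for deviations very close to the agent, and what can be recovered when the agent's action probabilities are not recorded.

\section*{Appendix}

The proofs rest on two supermartingales. The first shows that the shrunken weights rarely overestimate the value of a signal, which gives the upper bounds. The second shows that a large deficit occurs only when the deviation often reaches poorly covered histories. The lower bounds then alter the rewards at those histories.\footnote{We do not rely on the proofs of \citet{elelimy}. They apply the Azuma--Hoeffding inequality to overlapping returns, whose terms are not adapted to the filtration used. For finite $H$, this can be repaired by splitting time into residue classes modulo $H$.}

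We use three standard tools.
\begin{itemize}
\item Ville's inequality: a nonnegative supermartingale with $M_0=1$ has $\PP(\sup_iM_i\ge y)\le1/y$.
\item Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
\item The bound $\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q'))\le(q-q')^2/(q'(1-q'))$.
\end{itemize}
Each lower bound ends with Le Cam's two-point argument.

Unless stated otherwise, $W,Z,S,K$ and $\Delta$ are built from $\nu=\mu$. Since $\mu$ is arbitrary, general statements about them also cover $\nu=\lambda$. We extend Eq.~\ref{eq:traces} to histories the agent cannot reach, using $0/0=0$, $y/0=\infty$ for $y>0$, and $0\cdot\infty=0$. Note that $S_i$ depends only on $(h_{i-1},a_i)$, and its definition does not involve the environment. Given $B$, define the signal
\[
\eps_i=\frac{S_i}{B+S_i},\qquad\text{with }\eps_i=1\text{ if }S_i=\infty .
\]
Along the agent's trajectory, $K_i=Z_i(1-\eps_i)$.

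\begin{fact}\label{fact:discount}
We have $D_j\le Dd_j$, $\ \sum_jD_j\le D^2$, and $d_m\sum_{j>m}D_j\le D_m^2$. Moreover, $Z_i\le S_i\le DZ_i$, $\ \E S_i\le D^2$, and $\beta_T^\lambda\le2\sqrt{D^3T}$.
\end{fact}

\begin{proof}
The ratio $D_j/d_j$ is nonincreasing for $j<H$, so $d_mD_j\le d_jD_m$ whenever $j\ge m$. Together with $\E W_{t,i}\le1$, this gives all claims but the last. For $\nu=\lambda$ we have $Z_i=D-D_i$ and $S_i\le D^2$, so
\[
\Delta_T^\lambda(B)\le\min(D^2,TD)+TD^3/B\le\sqrt{D^3T}+TD^3/B .
\]
This is less than $B$ at $B=2\sqrt{D^3T}$.
\end{proof}

For a signal $r$, we track the unfinished parts of the weighted returns through
\[
X_i=\sum_{t\le i}W_{t,i}\,\E^\mu\Big[\sum_{j\ge i}d_{j-t}r_j\Bigm|h_i\Big],\qquad
Y_i=X_i-Z_ir_i,\qquad Y_0=0 .
\]
These satisfy $0\le Y_i\le X_i\le S_i$.

\begin{fact}\label{fact:step}
Almost surely, $\E[X_i\mid h_{i-1}]\le Y_{i-1}+V_i^\mu(r)$. Equality holds if $r_j=0$ whenever $S_j=\infty$.
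\end{fact}

\begin{proof}
Set $W_{i,i-1}=1$. Changing measure at step $i$ gives
\[
\E[X_i\mid h_{i-1}]=\sum_{t\le i}W_{t,i-1}\,
\E^\mu\Big[\one\{\lambda(a_i\mid h_{i-1})>0\}\sum_{j\ge i}d_{j-t}r_j\Bigm|h_{i-1}\Big].
\]
Without the indicator, the terms $t<i$ sum to $Y_{i-1}$ and the term $t=i$ is $V_i^\mu(r)$. For the equality, suppose the indicator is zero while $W_{t,i-1}d_{j-t}>0$. Then $W_{t,j}=\infty$ almost surely under $\mu$, so $S_j=\infty$ and $r_j=0$.
\end{proof}

For $H=1$, the next lemma is the argument behind the implicit exploration bound of \citet{neu}. The factor $1+Y_i/B$ is what extends it to overlapping returns.

\begin{lemma}\label{lem:one}
Fix a signal $r$ and $B,L>0$. With probability at least $1-e^{-L}$, for all $T$,
\[
\sum_{i\le T}K_ir_i\le\sum_{t\le T}V_t^\mu(r)+BL .
\]
\end{lemma}

\begin{proof}
Write $V_i=V_i^\mu(r)$ and let
\[
M_i=\Big(1+\frac{Y_i}B\Big)\exp\Big(\frac1B\sum_{j\le i}(K_jr_j-V_j)\Big).
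\]
We have
\[
\ln\frac{B+X_i}{B+Y_i}\ge\frac{X_i-Y_i}{B+X_i}\ge\frac{Z_ir_i}{B+S_i}=\frac{K_ir_i}{B},
\]
so $(1+Y_i/B)e^{K_ir_i/B}\le1+X_i/B$. By Fact~\ref{fact:step}, the conditional mean of the right side is at most
\[
1+(Y_{i-1}+V_i)/B\le(1+Y_{i-1}/B)e^{V_i/B}.
\]
Thus $M_i$ is a nonnegative supermartingale with $M_0=1$. Ville's inequality and $Y_T\ge0$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:two}
Fix $B,L>0$. With probability at least $1-2e^{-L}$, for all $T$,
\[
\Delta_T(B)\le2\sum_{t\le T}V_t^\mu(\eps)+2BL .
\]
\end{lemma}

\begin{proof}
Take the signal $r=(1-\eps)^2$. It vanishes where $S=\infty$, so Fact~\ref{fact:step} holds with equality.

\paragraph{Bounding the unfinished returns.}
We first show that $X_i\le B\eps_i$. Fix $i$, and for $j\ge i$ let
\[
Z_j'=\sum_{t\le i}d_{j-t}W_{t,j},\qquad S_j'=\sum_{t\le i}D_{j-t}W_{t,j}\le S_j .
\]
As in Fact~\ref{fact:step}, continuations that the agent cannot reach contribute nothing to $X_i$. A change of measure therefore gives $X_i=\E[\sum_{j\ge i}Z_j'r_j\mid h_i]$.

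The function $\psi(s)=Bs/(B+s)$ is increasing and concave, with derivative $\dot\psi(s)=B^2/(B+s)^2$. Hence $r_j=\dot\psi(S_j)\le\dot\psi(S_j')$, and
\[
Z_j'r_j\le\psi(S_j')-\psi(S_j'-Z_j')\le\psi(S_j')-\E[\psi(S_{j+1}')\mid h_j].
\]
The last step uses Jensen's inequality and $\E[S_{j+1}'\mid h_j]\le S_j'-Z_j'$. Taking expectations given $h_i$ and summing over $j\ge i$ gives $X_i\le\psi(S_i)=B\eps_i$.

\paragraph{The supermartingale.}
Write $V_i=V_i^\mu(r)$ and let
\[
M_i=\Big(1-\frac{Y_i}{2B}\Big)\exp\Big(\frac1{2B}\sum_{j\le i}(V_j-K_j)\Big).
\]
The first factor is at least $1/2$. Since $2B-X_i\ge2B(1-\eps_i)$,
\[
\frac{2B-Y_i}{2B-X_i}=1+\frac{Z_i(1-\eps_i)^2}{2B-X_i}\le1+\frac{K_i}{2B}\le e^{K_i/(2B)} .
\]
So $(1-Y_i/(2B))e^{-K_i/(2B)}\le1-X_i/(2B)$. The conditional mean of the right side is
\[
1-\frac{Y_{i-1}+V_i}{2B}\le\Big(1-\frac{Y_{i-1}}{2B}\Big)e^{-V_i/(2B)} .
\]
Thus $M_i$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-2e^{-L}$, we have $\sum_{j\le T}(V_j-K_j)\le2BL$ for all $T$. Finally, $r\ge1-2\eps$ gives $V_j\ge D-2V_j^\mu(\eps)$.
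\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\nu$, and drop $\nu$ and $T$ from the notation. Let
\[
F^-(B)=\sum_{i\le T}K_i(B)R_i,\qquad F^+(B)=TD-\sum_{i\le T}K_i(B)(1-R_i).
\]
Then $F^-$ is nondecreasing, $F^+$ is nonincreasing, and $F^+-F^-=\Delta$. The estimate $\hat\theta$ is the midpoint of $[F^-(\beta),F^+(\beta)]$, an interval of length $\beta$.

\paragraph{Comparison with a fixed level.}
Apply Lemma~\ref{lem:one} to both $R$ and $1-R$, a mirroring device also used by \citet{waudby}. For fixed $B$, with probability at least $1-2e^{-L}$, for all $T$,
\[
F^-(B)-BL\le\theta\le F^+(B)+BL .
\]
If $\beta\le B$, monotonicity gives $F^+(B)-B/2\le\hat\theta\le F^-(B)+B/2$. If $\beta>B$, it gives $F^-(B)\le\hat\theta\le F^+(B)$. On the same event, therefore,
\begin{equation}\label{eq:oracle}
|\hat\theta-\theta|\le BL+
\begin{cases}B/2,&\beta\le B,\\ \Delta(B),&\beta>B.\end{cases}
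\end{equation}

\paragraph{Combining the two returns.}
For (a), use Eq.~\ref{eq:oracle} for both $\nu$, with $B=Tx$ and $L=\ln(4/\delta)$.

For (b), use it for both $\nu$ and every $j\ge0$, with $B_j=2^jD$ and $L_j=\ln(4(j+1)(j+2)/\delta)$. The failure probabilities sum to $\delta$. Given $T$, take the least $j$ with $B_j\ge Tb_T$. Since $D/2\le Tb_T\le TD$, we have $B_j\le2Tb_T$ and $j+2\le\log_2(8T)$. The error is at most $B_j(1+2L_j)/T$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Theorem~\ref{thm:upper}(a) shows that (ii) implies (iii), and (iii) clearly implies (i). Suppose (ii) fails. Then there is $\alpha\in(0,1)$ such that, for infinitely many $T$, some environment $e$ has $\PP_e(b_T>\alpha)\ge\alpha$. Fix a large such $T$, and set
\[
L=\ln(8/\alpha),\qquad B=\frac{\alpha T}{4L},\qquad s=\frac{\alpha B}{8D}.
\]

\paragraph{The deviation often reaches rare steps.}
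Call step $i$ \emph{rare} if $S_i>s$. Let $\tau_t$ be the first rare step at or after $t$. With $D_\infty=0$, define in the environment $e$
\[
u_t^\nu=\E^\nu[D_{\tau_t-t}\mid h_{t-1}].
\]
For large $T$, Fact~\ref{fact:discount} shows that $b_T>\alpha$ implies $\beta^\mu_T>\alpha T$. In that case $\Delta_T(B)\ge\Delta_T(\alpha T)>\alpha T$. By Lemma~\ref{lem:two}, with probability at least $3\alpha/4$ we have $\sum_{t\le T}V_t^\mu(\eps)\ge\alpha T/4$. Since $\eps_i\le\one\{S_i>s\}+s/B$, we also have $V_t^\mu(\eps)\le u_t^\mu+\alpha/8$. Hence $\sum_{t\le T}u_t^\mu\ge\alpha T/8$ on that event.

\paragraph{The agent seldom does.}
Choose $m\ge1$, depending only on $\gamma$ and $H$, such that $D_{k+m}\le D_k/8$ for all $k$. Call step $i$ \emph{exposed} if one of the steps $i-m+1,\dots,i$ is rare. Let $N$ be the number of exposed steps up to $T$. By Markov's inequality, each step is rare with probability at most $D^2/s$, so
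\[
\E N\le mTD^2/s,\qquad \E\sum_{t\le T}u_t^\lambda\le TD^4/s .
\]
Both bounds are independent of $T$ and $e$. Hence there is a constant $C$, also independent of them, for which the set of length-$T$ histories
\[
\mathcal G=\Big\{\sum_{t\le T}u_t^\mu\ge\alpha T/8,\quad \sum_{t\le T}u_t^\lambda\le C,\quad N\le C\Big\}
\]
has $\PP_e(\mathcal G)\ge\alpha/2$.

\paragraph{Two environments.}
For $y\in\{0,1\}$, let $e_y$ agree with $e$ at unexposed steps. At an exposed step, it emits $o^y(a_i)$ with probability $7/8$, and otherwise samples from $e$. This is an environment, because exposure depends only on $(h_{i-1},a_i)$. Every $h_T\in\mathcal G$ satisfies $\PP_{e_y}(h_T)\ge8^{-C}\PP_e(h_T)$.

Fix $h_T\in\mathcal G$ and a step $t$ that is unexposed on it. Along any continuation of $h_{t-1}$, the three environments agree until the action at $\tau_t$ has been taken. The $m$ steps starting at $\tau_t$ are then exposed. With $k=\tau_t-t$, the expected part of the return earned from $\tau_t$ on in $e_1$ is at least
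\[
\tfrac78(D_k-D_{k+m})\ge\tfrac34D_k .
\]
By the same argument applied to $1-R$, it is at most $\frac14D_k$ in $e_0$. In both environments it lies in $[0,D_k]$.

Passing from $e_0$ to $e_1$ therefore raises $V_t^\mu(R)$ by at least $u_t^\mu/2$, and raises $V_t^\lambda(R)$ by at most $u_t^\lambda$. At an exposed step $t$, the change in $V_t^\mu(R)-V_t^\lambda(R)$ is at least $-2D\ge u_t^\mu/2-3D$. Summing, on $\mathcal G$ and for large $T$,
\[
\rho_T(e_1)-\rho_T(e_0)\ge\frac{\alpha}{16}-\frac{C(1+3D)}T\ge\frac\alpha{20}.
\]
On each history in $\mathcal G$, any estimate misses one of the two targets by at least $\alpha/40$. The probabilities of such an error in $e_0$ and $e_1$ thus sum to at least $8^{-C}\alpha/2$, for infinitely many $T$. So (i) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $\omega$ be the length-$T$ history without the appended bits. Set $B=Tx/(4L)$ and $\Gamma^\nu=\sum_{t\le T}V_t^\nu(\eps)$. For both $\nu$, the signal $\eps$ is the one built from $\mu$. Both sums are functions of $\omega$.

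\paragraph{A good event.}
Let $\mathcal G$ be the event that
\[
\Gamma^\mu\ge Tx/4=BL,\qquad \sum_{i\le T}K_i\eps_i\le2\Gamma^\mu,\qquad \Gamma^\lambda\le\Gamma^\mu/2 .
\]
By Fact~\ref{fact:discount}, $b_T>x$ implies $\beta_T^\mu>Tx$, and so $\Delta_T(B)>Tx$. Lemma~\ref{lem:two} then gives the first inequality, outside an event of probability $\alpha/6$. Lemma~\ref{lem:one} with $r=\eps$ gives the second, outside a further event of probability $\alpha/12$. For the third, $\E\eps_i\le D^2/B$ gives $\E\Gamma^\lambda\le TD^3/B$, so
\[
\PP(\Gamma^\lambda>Tx/8)\le\frac{32LD^3}{Tx^2}\le\frac\alpha6 .
\]
Hence $\PP(\mathcal G)\ge\alpha/2$.

\paragraph{A family of extensions.}
Let $p=1-\gamma$ if $H=\infty$, and $p=1$ otherwise, so that $pD=\kappa$. For $\xi\in[-1,1]$, set $R_0=0$ and let the appended bit $R_i$ equal $1$ with conditional probability
\begin{equation}\label{eq:family}
(1-p)R_{i-1}+p\Big(\frac12+\frac{\xi\eps_i}4\Big).
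\end{equation}
Given the past before step $t$ and the future without its bits, the mean of $R_j$ for $j\ge t$ is
\[
(1-p)^{j-t+1}R_{t-1}+\sum_{i=t}^jp(1-p)^{j-i}\Big(\frac12+\frac{\xi\eps_i}4\Big).
\]
Also, $\sum_{j\ge i}d_{j-t}\,p(1-p)^{j-i}=g\,d_{i-t}$, where $g=1/(1+\gamma)$ if $H=\infty$ and $g=1$ otherwise. The terms without $\xi$ are the same for $\mu$ and $\lambda$, so
\begin{equation}\label{eq:linear}
\rho_T=\xi\cdot\frac{g(\Gamma^\mu-\Gamma^\lambda)}{4T}.
\end{equation}
On $\mathcal G$, the slope in $\xi$ is at least $\Gamma^\mu/(16T)$.

\paragraph{Testing given $\omega$.}
The law of $\omega$ does not depend on $\xi$. Given $\omega$, the bits form a Markov chain with the transitions in Eq.~\ref{eq:family}. Call its law $Q_\xi$. Fix $\omega\in\mathcal G$ and let $s=\sqrt{B/(\kappa\Gamma^\mu)}\le1$.

Each transition probability $q$ lies in $[p/4,1-p/4]$, so $q(1-q)\ge3p/16$. Fact~\ref{fact:discount} gives $\eps_i\le DK_i/B$. By the chain rule, for $\xi\in[-1,0]$,
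\[
\mathrm{KL}(Q_\xi\,\|\,Q_{\xi+s})\le\frac{s^2p}3\sum_{i\le T}\eps_i^2
\le\frac{s^2\kappa}{3B}\sum_{i\le T}K_i\eps_i\le\frac23 .
\]
The total variation distance is therefore below $3/5$. By Eq.~\ref{eq:linear}, the two targets differ by at least
\[
\frac{s\Gamma^\mu}{16T}=\frac{\sqrt{B\Gamma^\mu/\kappa}}{16T}\ge\frac{x}{64\sqrt{\kappa L}} .
\]
Let $f_\omega(\xi)$ be the conditional probability of an error of at least $x/(128\sqrt{\kappa L})$. We have shown that $f_\omega(\xi)+f_\omega(\xi+s)\ge2/5$ for $\xi\in[-1,0]$. Integrating gives $\frac12\int_{-1}^1f_\omega(\xi)\,d\xi\ge1/10$. Averaging over $\omega$, the error probability under a uniformly drawn $\xi$ is at least $\alpha/20$. Some fixed $\xi$ then attains this bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:instance}]
Sufficiency in both parts follows from Theorem~\ref{thm:upper}(a).

For necessity in (b), suppose $b_T/x_T$ is not bounded in probability. Then there is $\alpha>0$ such that, for every $C$, we have $\PP(b_T>Cx_T)\ge\alpha$ infinitely often. For all large $C$, Theorem~\ref{thm:instance} applies with $x=Cx_T$. This rules out a uniform error of $O_\PP(x_T)$.

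For necessity in (a), suppose $\PP(b_T>\alpha)\ge\alpha$ for infinitely many $T$, and fix an estimator. We choose times $T_1<T_2<\cdots$ among these, with $T_0=0$, and build one extension in stages. On steps $T_{k-1}<i\le T_k$, use Eq.~\ref{eq:family} with $T=T_k$, $x=\alpha$ and a parameter $\xi_k$.

The earlier steps do not depend on $\xi_k$, so the bound on the KL divergence still holds. Whatever happens after $T_k$, Eq.~\ref{eq:linear} holds up to an error of $(2DT_{k-1}+2D^2)/T_k$. Choose $T_k$ so large that the condition on $x$ holds and this error is below $\eta=\alpha/(256\sqrt{\kappa L})$. The testing argument then gives a $\xi_k$ for which the estimator errs by at least $\eta$ at time $T_k$, with probability at least $\alpha/20$. The estimator is inconsistent in the resulting extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Throughout, $c\le1/2$ and $c^{-n}\le T<c^{-n-1}$.

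\paragraph{Expected error.}
If $n=0$, then $\mathcal E_T=D$. The bound is then immediate, since $\hat\theta_T^\nu$ and $\theta_T^\nu$ lie in $[0,TD]$. Otherwise, fix $\nu$ and let $B=\sigma\sqrt T$.

Lemma~\ref{lem:one} with $r=1$ gives $\PP(-\Delta_T(B)>BL)\le e^{-L}$, so $\E\Delta_T(B)_+\le\E\Delta_T(B)+B$. Integrating Eq.~\ref{eq:oracle} over $L$ now gives
\[
\E|\hat\theta_T-\theta_T|\le\E\Delta_T(B)+\tfrac72B .
\]
The floor implies $\E W_{t,i}=1$ for $i\le T$, so
\[
\E\Delta_T(B)=\sum_{i=1}^TD_i+\sum_{i=1}^T\E[Z_i\eps_i].
\]
By Cauchy--Schwarz, $\sum_{m<n}D_m\le\sigma$, so the first sum is at most $TD_n+\sigma$.

For the second sum, bounding the shorter product by its maximum gives $\E[W_{i-k,i}W_{i-j,i}]\le c^{-\min(j,k)-1}$. We use $\eps_i\le1$ on the terms of $Z_i$ with lag $k\ge n$, and $\eps_i\le S_i/B$ on the others:
\[
\E[Z_i\eps_i]\le D_n+\frac1B\sum_{k<n}\sum_{j\ge0}\frac{d_kD_j}{c^{\min(j,k)+1}}\le D_n+\frac{2\sigma^2}B .
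\]
The last step groups terms by $m=\min(j,k)$. By Fact~\ref{fact:discount}, the coefficient of $c^{-m-1}$ is at most $D_m\sum_{k\ge m}d_k+d_m\sum_{j>m}D_j\le2D_m^2$.

Altogether, $\E|\hat\theta_T-\theta_T|\le2TD_n+\frac{13}2\sigma\sqrt T$. Adding the bounds for $\mu$ and $\lambda$ and dividing by $T$ gives $13\,\mathcal E_T$.

\paragraph{Almost sure convergence.}
For fixed $c$, we have $\mathcal E_T=O(T^{-\zeta})$ for some $\zeta>0$. This is Eq.~\ref{eq:regimes} when $H=\infty$, and it holds with $\zeta=1/2$ otherwise. Take an integer $q>1/\zeta$, let $T_k=k^q$, and let $B_k$ be the level used above at time $T_k$. The preceding bounds give
\[
B_k+\E\Delta_{T_k}(B_k)_+=O(T_k^{1-\zeta}).
\]
Since $\sum_kT_k^{-\zeta}<\infty$, it follows that $\Delta_{T_k}(B_k)_+/T_k\to0$ almost surely. For $T_k\le T<T_{k+1}$, we have $\Delta_T(B_k)\le\Delta_{T_k}(B_k)+D(T_{k+1}-T_k)$, and the last term is $o(T_k)$. Now apply Eq.~\ref{eq:oracle}, which holds for all $T$ at once, with $B=B_k$ and $L=2\ln k$. The Borel--Cantelli lemma completes part (a).

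\paragraph{The lower bound.}
We hide the reward behind long runs of one action, in the spirit of the lower bound of \citet{hu}. The agent plays $a^*$ with probability $c$ and splits the remaining probability equally. The deviation always plays $a^*$. Let $\ell_i$ be the length of the run of $a^*$ ending at step $i$. Define
\[
\eta_m=\frac{D_m}{c^{m+1}\sigma\sqrt T}\quad(m<n),\qquad \eta_n=1,\qquad
f(\ell)=\sum_{m=0}^n\eta_m\one\{\ell>m\}.
\]
Then $\sum_m\eta_mD_m=\mathcal E_T$ and $\sum_m\eta_m^2c^{m+1}\le2/T$. By Cauchy--Schwarz, $\sum_{m<n}\eta_m\le\sqrt{2c^{-n}/T}\le\sqrt2$, so $f\le5/2$. Moreover,
\[
\E f(\ell_i)^2\le\sum_{m,m'}\eta_m\eta_{m'}c^{\max(m,m')+1}
\le\frac{1+\sqrt c}{1-\sqrt c}\sum_m\eta_m^2c^{m+1}\le\frac{12}T .
\]
The middle step bounds the norm of the symmetric matrix $(c^{|m-m'|/2})$ by its largest row sum.

In environment $e_\pm$, the observation is $o^1(a_i)$ with probability $\frac12\pm f(\ell_i)/24$, and is $o^0(a_i)$ otherwise. These probabilities $q$ satisfy $q(1-q)\ge1/5$. The KL divergence between the two laws of $h_T$ is thus at most
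\[
\frac5{144}\sum_{i\le T}\E f(\ell_i)^2<\frac12,
\]
and their total variation distance is at most $1/2$.

From $h_{t-1}$, the deviation attains the largest possible run length at step $t+k$, namely $\ell_{t-1}+k+1$. The agent has $\ell_{t+k}=0$ with probability at least $1/2$. Since $f$ is nondecreasing and $f(0)=0$, on every history
\[
\pm\rho_T(e_\pm)\ge\frac1{48}\sum_{k\ge0}d_kf(k+1)=\frac{\mathcal E_T}{48}.
\]
In one of the two environments, the estimate is zero or has the wrong sign with probability at least $1/4$. Its expected error there is at least $\mathcal E_T/192$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
In both cases, the condition says that $Tc_T^m\to\infty$ for every integer $m$ with $1\le m\le H$. Suppose it holds, and apply Theorem~\ref{thm:rate}(a) with $c=c_T$. For each such $m$, eventually $n\ge m$, so $D_n\to0$. By dominated convergence,
\[
\frac{\sigma^2}T\le\sum_{m\ge0}D_m^2\min\Big(1,\frac1{Tc_T^{m+1}}\Big)\to0 .
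\]

Now suppose that $Tc_T^m\le C$ for some $m\le H$, some $C\ge1$ and infinitely many $T$. Let the agent play $a^*$ with probability $c_t$ and split the rest equally, and let the deviation always play $a^*$. Set $\eta=1/(8\sqrt C)$. In $e_\pm$, the reward is Bernoulli with mean $\frac12\pm\eta$ if the last $m$ actions were all $a^*$ and were all taken after step $T$. Otherwise its mean is $\frac12$.

Over $2T$ steps, the KL divergence is at most $20\eta^2Tc_T^m<1/2$. As in the previous proof, every term of $\pm\rho_{2T}(e_\pm)$ is nonnegative, and each term with $t>T$ is at least $\eta D_{m-1}/2$. So $\pm\rho_{2T}(e_\pm)\ge\eta D_{m-1}/4>0$. Every estimator errs by this fixed amount with probability at least $1/4$ in one of the two environments.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bojinov and Shephard(2019)]{bojinov}
I.~Bojinov and N.~Shephard. Time series experiments and causal estimands: exact randomization tests and trading. \emph{Journal of the American Statistical Association}, 2019. arXiv:1706.07840.

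\bibitem[Elelimy et~al.(2025)]{elelimy}
E.~Elelimy, D.~Szepesvari, M.~White, and M.~Bowling. Rethinking the foundations for continual reinforcement learning. \emph{Reinforcement Learning Journal}, 2025. arXiv:2504.08161.

\bibitem[Gabbianelli et~al.(2024)]{gabbianelli}
G.~Gabbianelli, G.~Neu, and M.~Papini. Importance-weighted offline learning done right. In \emph{Algorithmic Learning Theory}, 2024. arXiv:2309.15771.

\bibitem[Hu and Wager(2023)]{hu}
Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 2023. arXiv:2110.12343.

\bibitem[Kallus and Uehara(2022)]{kallus}
N.~Kallus and M.~Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 2022. arXiv:1909.05850.

\bibitem[Ma et~al.(2022)]{ma}
C.~Ma, B.~Zhu, J.~Jiao, and M.~J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Transactions on Information Theory}, 2022. arXiv:2101.07781.

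\bibitem[Mehrabi and Wager(2024)]{mehrabi}
M.~Mehrabi and S.~Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201, 2024.

\bibitem[Metelli et~al.(2021)]{metelli}
A.~M. Metelli, A.~Russo, and M.~Restelli. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Morrill et~al.(2021)]{morrill}
D.~Morrill, R.~D'Orazio, R.~Sarfati, M.~Lanctot, J.~R. Wright, A.~Greenwald, and M.~Bowling. Hindsight and sequential rationality of correlated play. In \emph{AAAI Conference on Artificial Intelligence}, 2021.

\bibitem[Neu(2015)]{neu}
G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Precup et~al.(2000)]{precup}
D.~Precup, R.~S. Sutton, and S.~Singh. Eligibility traces for off-policy policy evaluation. In \emph{International Conference on Machine Learning}, 2000.

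\bibitem[Sakhi et~al.(2024)]{sakhi}
O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2405.14335.

\bibitem[Sutton et~al.(2016)]{sutton}
R.~S. Sutton, A.~R. Mahmood, and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{Journal of Machine Learning Research}, 2016.

\bibitem[Wang et~al.(2017)]{wang}
Y.-X. Wang, A.~Agarwal, and M.~Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. In \emph{International Conference on Machine Learning}, 2017. arXiv:1612.01205.

\bibitem[Waudby-Smith et~al.(2024)]{waudby}
I.~Waudby-Smith, L.~Wu, A.~Ramdas, N.~Karampatziakis, and P.~Mineiro. Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS Journal of Data Science}, 2024. arXiv:2210.10768.

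\end{thebibliography}

\end{document}
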